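# Finding small unifiers in the description logic $\mathcal{FL}_\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morawska and Marzec gave an exponential-time algorithm for unification in the description logic $\mathcal{FL}_\bot$. We ask how small a unifier can be found within this time, where size is measured on reduced normal forms. In $\mathcal{FL}_0$, exponential time suffices to find a smallest unifier. In $\mathcal{FL}_\bot$, approximating the smallest size within a factor $2^{n^{1-\epsilon}}$ is 2NExpTime-hard for problems of size $n$, even without constants and with two role names. For some problems, every unifier within this factor requires a doubly exponential set of acyclic definitions. Conversely, a factor $2^{n^{O(1)}}$ can be achieved in exponential time.

## 1 Introduction

Description Logics (DLs) are languages for defining the concepts of an ontology. Unification asks whether some concept names, treated as variables, can be defined so that given concepts become equivalent or subsume one another. A unifier is a proposal that someone has to inspect, so its size matters.

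The logic $\mathcal{FL}_0$ has conjunction, value restrictions and $\top$. The logic $\mathcal{FL}_\bot$ also has $\bot$, which offers a new way of making unifiers small. For example, suppose that a variable $X$ has to subsume $\forall\texttt{has\_part}.\bot$ and to be subsumed by
$$\forall\texttt{has\_part}.\texttt{Sterile}\sqcap\forall\texttt{has\_part}.\forall\texttt{made\_of}.\texttt{Steel}.$$
One unifier defines $X$ as the displayed concept. A smaller one defines it as $\forall\texttt{has\_part}.\bot$. A single conjunct then meets all requirements that begin with the same role. We show that it is extremely hard to make good use of such sharing.

Baader and Narendran (2001) proved, by means of tree automata, that unification in $\mathcal{FL}_0$ is ExpTime-complete. Baader and Küsters (2002) handled $\bot$ in the presence of regular role expressions. For $\mathcal{FL}_\bot$ itself, Baader and Fernández Gil (2022) proved ExpTime-hardness. Morawska and Marzec (2025) then gave an exponential-time algorithm, building on the *shortcuts* of Borgwardt and Morawska (2012). Their completeness proof starts from a unifier of minimum size, but their algorithm is not claimed to return one. Bounds on the role depth of unifiers have also been studied (Baader, Fernández Gil, and Rostamigiv 2021; Baader and Fernández Gil 2022). We know of no earlier work on minimizing size in $\mathcal{FL}_\bot$, and of no lower bound for it beyond the ExpTime-hardness of unifiability.

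In $\mathcal{FL}_0$, dynamic programming on the tree automaton yields a smallest unifier in exponential time. We prove that no exponential-time algorithm for $\mathcal{FL}_\bot$ comes close to this. Approximating the smallest size within a factor $2^{n^{1-\epsilon}}$ is 2NExpTime-hard, and unifiers of this quality may have no representation by acyclic definitions of exponential size. Neither obstacle depends on a complexity assumption. We also show that a factor $2^{n^{O(1)}}$ is attainable in exponential time, whereas an exponential bound on role depth guarantees only a doubly exponential factor. The best factor available in exponential time is therefore singly exponential.

Sections 2 and 3 contain the definitions, and Section 4 states the results. Sections 5 and 6 construct the reduction, which is verified in Sections 7 and 8. Section 9 gives the problems without succinct small unifiers, and Section 10 gives the algorithms. Section 11 concludes.

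## 2 The description logic $\mathcal{FL}_\bot$

Concepts over a set of concept names and a finite set $\mathbf R$ of role names have the form
$$C::=A\mid\top\mid\bot\mid C\sqcap C\mid\forall a.C .$$
They have the usual set semantics, and $C\sqsubseteq D$ means that $C$ is included in $D$ in every interpretation. For a word $v=a_1\cdots a_k$ we abbreviate $\forall a_1.\cdots\forall a_k.C$ by $\forall v.C$.

A *particle* is a concept $\forall v.A$, where $A$ is a concept name or $\bot$. Every concept is equivalent to a conjunction of particles, which we treat as a set. For such sets, $C\sqsubseteq D$ holds iff each $\forall v.A\in D$ either belongs to $C$ or satisfies $\forall v'.\bot\in C$ for some prefix $v'$ of $v$ (Morawska and Marzec 2025, Lemma 1). Deleting redundant particles gives the unique *reduced* form of a concept.

To a concept without concept names we assign a language:
$$I(\top)=\emptyset,\quad I(\bot)=\mathbf R^*,\quad I(C\sqcap D)=I(C)\cup I(D),\quad I(\forall a.C)=a\,I(C).$$
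Then $C\sqsubseteq D$ iff $I(D)\subseteq I(C)$. We say that a set $V$ of words *generates* $V\mathbf R^*$. The languages $I(C)$ are exactly those generated by finite sets. The *generators* of $I(C)$ are its prefix-minimal words. They are the words $v$ for which $\forall v.\bot$ occurs in the reduced form of $C$.

We write $\tilde u$ for the reversal of a word $u$, and $\varepsilon$ for the empty word. Logarithms have base 2.

## 3 Unification problem

Concept names are divided into *constants* and *variables*. A *problem* $\Gamma$ is a finite non-empty set of goals $E\sqsubseteq^?F$. Its size $n$ is its number of symbols, and *exponential* means at most $2^{n^{O(1)}}$. A problem is *pure* if it has no constants. A *unifier* is a substitution $\gamma$ of variable-free concepts for the variables such that $\gamma(E)\sqsubseteq\gamma(F)$ for all goals.

**Definition 1** (size). With every $\gamma(X)$ in reduced form, let
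$$\|\gamma\|=1+\sum_X\ \sum_{\forall v.A\in\gamma(X)}(1+|v|).$$
Let $\mathrm{opt}(\Gamma)$ be the least size of a unifier of $\Gamma$, or $\infty$ if there is none.

Morawska and Marzec use the sum of the role depths $|v|$. The two measures differ by at most a factor 2 and an additive term $n^2+1$.

A unifier may also be presented by a set of *acyclic definitions* $Y:=C$, which may use auxiliary names and whose expansion gives the concepts $\gamma(X)$ up to equivalence. The *length* of such a set is its number of symbols. It can be exponentially smaller than $\|\gamma\|$.

Constants that do not occur in $\Gamma$, and value restrictions on roles that do not occur in $\Gamma$, can be replaced by $\top$ in a unifier. This increases neither size nor length, so we disregard such symbols.

**Lemma 1.** *Let $\Gamma'$ arise from $\Gamma$ by replacing each constant $A$ with $\forall a_A.\bot$, for a new role $a_A$. Then $\mathrm{opt}(\Gamma')\le2\,\mathrm{opt}(\Gamma)$. Acyclic definitions of a unifier $\gamma'$ of $\Gamma'$ can be turned in polynomial time into acyclic definitions of a unifier $\gamma$ of $\Gamma$ with $\|\gamma\|\le\|\gamma'\|$.*

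*Proof.* For the first claim, apply the same replacement to a unifier. For the second, replace every outermost $\forall a_A.C$ by $A$ if $C\equiv\bot$, and by $\top$ otherwise. For words $v$ over the old roles, this keeps $\forall v.\bot$ and turns $\forall va_A.\bot$ into $\forall v.A$. All other particles are deleted. By the characterization in Section 2, the operation preserves subsumption, and it turns $\Gamma'$ back into $\Gamma$. The test $C\equiv\bot$ asks whether $\bot$ is reachable through conjunctions and definitions, so it takes polynomial time. ∎

**Lemma 2.** *Let $\Gamma$ be pure with at most eight roles. Let $\Gamma'$ arise by coding these roles as distinct words of length 3 over two roles. Then $\mathrm{opt}(\Gamma)/4\le\mathrm{opt}(\Gamma')\le3\,\mathrm{opt}(\Gamma)$.*

*Proof.* Let $\chi$ be the coding morphism. It preserves prefixes, so it maps unifiers to unifiers. Conversely, $\chi^{-1}$ preserves unions, inclusions, the empty language and the full language, and $\chi^{-1}(\chi(a)J)=a\,\chi^{-1}(J)$. The inverse image of the language generated by one word $g$ is generated by at most four words of length $\lceil|g|/3\rceil$. ∎

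## 4 Overview of the results

**Theorem 1.** *Let $0<\epsilon<1$. Given a problem $\Gamma$ of size $n$ and a number $\kappa$ in binary, it is 2NExpTime-hard to distinguish*
$$\mathrm{opt}(\Gamma)\le2^\kappa\qquad\text{from}\qquad\mathrm{opt}(\Gamma)>2^{n^{1-\epsilon}}\cdot2^\kappa,$$
*even for pure problems with two roles. Deciding whether $\mathrm{opt}(\Gamma)\le2^\kappa$ is 2NExpTime-complete.*

The threshold is given by its logarithm because $\mathrm{opt}(\Gamma)$ can be doubly exponential. By the time hierarchy theorem, no exponential-time algorithm estimates $\mathrm{opt}(\Gamma)$ within a factor $2^{n^{1-\epsilon}}$.

**Theorem 2.** *For $0<\epsilon<1$ there are $\delta>0$ and unifiable pure problems $\Gamma$, with six roles and of arbitrarily large size $n$, with the following property. If $\gamma$ is a unifier and $\|\gamma\|\le2^{n^{1-\epsilon}}\mathrm{opt}(\Gamma)$, then every set of acyclic definitions of $\gamma$ has length at least $2^{2^{n^\delta}}$.*

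**Theorem 3.** *In exponential time one can decide whether a problem $\Gamma$ is unifiable and, if so, compute acyclic definitions of a unifier $\gamma$ and a number $s$ with $\|\gamma\|\le s\le2^{n^{O(1)}}\mathrm{opt}(\Gamma)$.*

For comparison, we record a routine consequence of the method of Baader and Narendran.

**Proposition 1.** *For a problem that is unifiable in $\mathcal{FL}_0$, the least size of an $\mathcal{FL}_0$-unifier, and acyclic definitions of a unifier of this size, can be computed in exponential time.*

For the lower bounds we encode a game so that a unifier describes a winning strategy. Plays are written backwards in role strings, and therefore one $\bot$-particle can serve all plays with the same ending. A small unifier corresponds to a strategy with few different endings. To achieve this, the player must largely ignore how the play began. Thus a bound on size has the effect of hiding information.

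Hidden information is a known source of high complexity in games (Peterson and Reif 1979). We use it twice. First we hide a key, which lets a referee with little memory check a long computation by fingerprints, as in Lipton (1990). Then we hide the context in which a bit of a probabilistically checkable proof was requested. Counting the distinct question–answer pairs follows the minimization version of Label Cover (Arora et al. 1997).

## 5 Games

Let $\Sigma=\{0,1,\#_1,\#_2\}$ and $\mathbf R=\Sigma\cup\{\mathsf b,\mathsf e\}$. We identify a variable $X$ with the language $I(\gamma(X))$ and write goals as inclusions. Thus $wX\subseteq w_1X_1\cup\dots\cup w_kX_k$ stands for $\forall w_1.X_1\sqcap\dots\sqcap\forall w_k.X_k\sqsubseteq^?\forall w.X$, and $\mathbf R^*$ stands for $\bot$.

A *circuit automaton* is a deterministic automaton whose states are bit vectors. It is given by an initial state and a Boolean circuit. From a state, the circuit computes the successor under each letter and some further bits, called *tests*. The size $|\mathcal A|$ of the automaton is the size of this circuit.

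**Lemma 3.** *Let $\mathcal A$ be a circuit automaton over $\Delta\subseteq\mathbf R$, and let $\mu\in\mathbf R\setminus\Delta$. One can construct goals of total size $O(|\mathcal A|)$, with a variable $X_g$ for each test $g$, such that:*

1. *Under every unifier, each word of $X_g$ has a prefix $\tilde u\mu$ such that $u\in\Delta^*$ and $g$ holds after $\mathcal A$ has read $u$.*
2. *For each finite prefix-closed $S\subseteq\Delta^*$ there is a unifier in which all generators have the form $\tilde u\mu$ with $u\in S$, and $X_g$ is generated by $\{\tilde u\mu\mid u\in S,\ g\text{ holds after }u\}$.*

*Proof.* By doubling the circuit, we compute every output and its negation with binary conjunctions and disjunctions from the *literals*, that is, the state bits and their negations. For a literal $l$ and a letter $a$, let $l_a$ be the gate saying that $l$ holds in the $a$-successor. Take a variable for every gate and every literal, and the goals
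$$X_{g\wedge g'}\subseteq X_g,\qquad X_{g\wedge g'}\subseteq X_{g'},\qquad X_{g\vee g'}\subseteq X_g\cup X_{g'},\qquad X_l\subseteq\bigcup_{a\in\Delta}aX_{l_a}.$$
If $l$ holds in the initial state, add $\mu\mathbf R^*$ to the right side of the last goal.

Statement 1 follows for all gates and literals by induction on the length of the word and, for a fixed word, along the circuit. For Statement 2, use the stated assignment for all gates and literals. It satisfies the first three goals directly. It satisfies the last one because $S$ is prefix-closed, and $l$ holds after $ua$ iff $l_a$ holds after $u$. ∎

**Definition 2** (referee). A *referee with bound $L\geq1$* is a circuit automaton over $\Sigma$ with four mutually exclusive tests $\mathit{Eve}$, $\mathit{Adam}$, $\mathit{End}_1$, $\mathit{End}_2$. Its *plays* are defined inductively:

- $\varepsilon$ is a play;
- if $\mathit{Eve}$ holds after a play $u$, then $ua$ is a play for every $a\in\Sigma$;
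- if $\mathit{Adam}$ holds after a play $u$, then $u0$ and $u1$ are plays.

A play after which no test holds is *rejected*. We require that all plays have length at most $L$, and that a play satisfying $\mathit{End}_i$ contains $\#_i$ exactly once. The part of such a play after $\#_i$ is its *$i$-tail*.

**Definition 3** (strategy). A *strategy* is a prefix-closed set $S$ of plays that contains $\varepsilon$ and no rejected play. It contains exactly one extension by a letter of each of its $\mathit{Eve}$-plays, and both extensions of each of its $\mathit{Adam}$-plays. Let $\mathrm{Tail}_i(S)$ be the set of $i$-tails of its $\mathit{End}_i$-plays, and let
$$\mathrm{cost}(S)=|\mathrm{Tail}_1(S)|+|\mathrm{Tail}_2(S)|.$$
The cost of a referee is the least cost of a strategy, or $\infty$ if there is none.

A tail is counted once, however many plays end with it.

**Lemma 4.** *From a referee $\mathcal A$ and its bound $L$ in binary, one can compute in polynomial time a pure problem $\Gamma$ over $\mathbf R$, of size $n=O(|\mathcal A|+\log L)$, such that*
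$$2^{3L}\,\mathrm{cost}(\mathcal A)\le\mathrm{opt}(\Gamma)\le O(nL^2)\,2^{3L}\,\mathrm{cost}(\mathcal A).$$
*Moreover, $\Gamma$ has variables $W_1,W_2$ such that for every unifier $\gamma$ there is a strategy $S$ with the following properties:*

1. *Every word of $W_i$ contains $\#_i$.*
2. *For all $\theta\in\mathrm{Tail}_i(S)$ and $p\in\{0,1\}^{3L}$, some word of $W_i$ begins with $p\,\mathsf e\,\tilde\theta\,\#_i$.*
3. *$\|\gamma\|\ge2^{3L}\mathrm{cost}(S)$.*

*Proof.* Apply Lemma 3 to $\mathcal A$ with $\mu=\mathsf b$. Apply it again, with $\mu=\mathsf e$ and fresh variables, to a binary counter over $\{0,1\}$ that tests whether at least $3L$ letters have been read. Let $Z$ be the variable of this test. Add the following goals, for $i=1,2$:
$$\begin{aligned}
&\mathsf b\mathbf R^*\subseteq G,\qquad aG_a\subseteq G\quad(a\in\Sigma), &&(1)\\
&G\subseteq X_{\mathit{Eve}}\cup X_{\mathit{Adam}}\cup X_{\mathit{End}_1}\cup X_{\mathit{End}_2}, &&(2)\\
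&X_{\mathit{Eve}}\subseteq\textstyle\bigcup_{a\in\Sigma}G_a,\qquad X_{\mathit{Adam}}\subseteq G_0,\qquad X_{\mathit{Adam}}\subseteq G_1, &&(3)\\
&\mathsf eX_{\mathit{End}_i}\subseteq W_i,\qquad aW_i\subseteq W_i\cup aZ\quad(a\in\{0,1\}), &&(4)\\
&W_i\subseteq K_i,\qquad K_i\subseteq\#_i\mathbf R^*\cup\textstyle\bigcup_{a\in\mathbf R}aK_i. &&(5)
\end{aligned}$$

*From a unifier to a strategy.* Property 1 follows from (5) by induction on the length of a word of $K_i$.

We build $S$ so that $\tilde u\mathsf b\in G$ for all $u\in S$. By (1), this holds for $u=\varepsilon$. If it holds for $u$, then by (2) the word $\tilde u\mathsf b$ lies in $X_g$ for one of the four tests $g$. By Lemma 3, $g$ holds after $u$. If $g$ is $\mathit{Eve}$ or $\mathit{Adam}$, then (3) and (1) supply the required extensions of $u$. This defines a strategy.

If $g=\mathit{End}_i$, then $\mathsf e\tilde u\mathsf b\in W_i$ by (4). For a bit string $p$ shorter than $3L$, Lemma 3 gives $p\,\mathsf e\,\tilde u\,\mathsf b\notin Z$. So (4) and induction on $|p|$ give $p\,\mathsf e\,\tilde u\,\mathsf b\in W_i$ for all bit strings $p$ with $|p|\le3L$. This proves Property 2.

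The word in Property 2 has a generator of $W_i$ as a prefix. This generator contains $\#_i$, so its part before the first $\#_i$ is $p\,\mathsf e\,\tilde\theta$. Distinct pairs $(p,\theta)$ therefore give distinct generators. This proves Property 3 and the lower bound on $\mathrm{opt}(\Gamma)$.

*From a strategy $S$ to a unifier.* Use Statement 2 of Lemma 3 with $S$ for the referee, and with $\{0,1\}^{\le3L}$ for the counter. Let the remaining variables be generated as follows:

- $G$ by the words $\tilde u\mathsf b$ with $u\in S$;
- $G_a$ by the words $\tilde u\mathsf b$ with $ua\in S$;
- $W_i$ by the words $p\,\mathsf e\,\tilde\theta\,\#_i$ with $p\in\{0,1\}^{\le3L}$ and $\theta\in\mathrm{Tail}_i(S)$;
- $K_i$ by the non-empty suffixes of the words listed for $W_i$.

Goals (1)–(3) hold because $S$ is a strategy, and (5) is immediate. The first goal in (4) holds because $\tilde\theta\#_i$ is a prefix of $\tilde u$ when $\theta$ is the $i$-tail of $u$. The second holds because $p\,\mathsf e\,\mathbf R^*\subseteq Z$ when $|p|=3L$.

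We have $|S|\le2^{3L}$ and $\mathrm{cost}(S)\ge1$. Hence each variable has $O(L)\,2^{3L}\mathrm{cost}(S)$ generators, each of length $O(L)$. ∎

## 6 The reduction

### 6.1 Checking computations

Let $m,\lambda\ge1$, and let $\mathbb F$ be a field with $2^\ell\ge2m$ elements, where $\ell=O(\log 2m)$. For an explicit field, take $\ell=2\cdot3^j$ and the irreducible polynomial $\xi^\ell+\xi^{\ell/2}+1$ over $\mathbb F_2$.

A *key* is a vector $\alpha\in\mathbb F^\lambda$, written with $\lambda\ell$ bits. We regard a bit string of length at most $m$ as the coefficient list of a polynomial. Its *fingerprint* is the list of values of this polynomial at $\alpha_1,\dots,\alpha_\lambda$. A non-zero polynomial of degree below $m$ vanishes on at most half of $\mathbb F$. Hence:

> (F) Two different strings of the same length have equal fingerprints for at most a fraction $2^{-\lambda}$ of the keys.

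A circuit automaton of size $\lambda\ell^{O(1)}$ can store a key and compute a fingerprint by Horner's rule while it reads a string.

Fix a deterministic one-tape Turing machine. Consider inputs $(x,\lambda,y)$, where $x$ and $\lambda$ are fixed and $y$ ranges over the bit strings of a given length. Suppose that the machine halts within $T$ steps, where $T$ is at least the input length, and leaves an output $f(y)$ of a given length at the left end of its tape. Code configurations cell by cell with $m=O(T)$ bits, and let a halting configuration be its own successor.

A *report* is a string $c_0c_1\cdots c_T\,\#_2\,o$, where each $c_j$ has $m$ bits and $o$ is a bit string of the length of an output. It is *true for $y$* if the $c_j$ are the successive configurations on input $(x,\lambda,y)$ and $o=f(y)$. Otherwise it is *false for $y$*.

**Lemma 5.** *There is a circuit automaton of size $\lambda(|x|+\log T)^{O(1)}$, constructible in time polynomial in this bound, that reads a key, $\#_1$, $y$ and a report, and decides whether the report* passes*. For every $y$, the true report passes for all keys, and each false report passes for at most a fraction $2^{-\lambda}$ of the keys.*

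*Proof.* Counters keep track of the current position. The parts of $c_0$ that do not depend on $y$ are checked directly, and the remaining part is compared with the coding of $y$ by fingerprints.

A cell of a successor configuration depends on three adjacent cells. We extend this local rule arbitrarily to ill-formed strings. While reading $c_j$, the automaton computes the fingerprint of $c_j$ and that of its successor. It later compares the second with the fingerprint of $c_{j+1}$. Finally, it compares $o$ with the output part of $c_T$ by fingerprints. Only a constant number of fingerprints is stored at any time.

The true report passes all checks. In a false report, consider the first block that differs from the true one. It either fails a direct check or is compared with a different string of the same length. In the second case (F) applies. ∎

### 6.2 Checking proofs

A *projection* is a map between bit strings in which each output bit is a constant, an input bit or a negated input bit. We use the following result.

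**Fact** (Ben-Sasson and Viola 2014, Theorem 1.1). *Fix a language in $\mathrm{NTime}(2^N)$. From an input of length $N$ one can compute, in time $N^{O(1)}$, projections $Q_1,\dots,Q_t:\{0,1\}^r\to\{0,1\}^r$ and a circuit $D$ with $t$ inputs, with the following properties. Say that $\pi:\{0,1\}^r\to\{0,1\}$ is* accepted at $z$ *if $D(\pi(Q_1(z)),\dots,\pi(Q_t(z)))=1$.*

- *If the input is in the language, some $\pi$ is accepted at every $z$.*
- *Otherwise, every $\pi$ is accepted at no more than half of the strings $z$.*

Fix $\mathcal L\in$ 2NExpTime and an input $x$ of length $\nu$. Pad $x$ to a suitable exponential length and apply the Fact. By adding unused bits and queries, we may assume that $r=t=2^{P(\nu)}$ for a fixed polynomial $P$ with $P(\nu)\ge\nu$. The projections and $D$ are then computable from $x$ in time $t^{O(1)}$.

Let $1\le\lambda\le2^\nu$ be a parameter, and put
$$k=2t\lambda,\qquad h=k(t+\log t),\qquad N(q)=|\{(z,j)\mid Q_j(z)=q\}|.$$
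Then $\sum_qN(q)=t2^t$ and $(t2^t)^k=2^h$. An equation $Q_j(z)=q$ is either inconsistent or simply fixes some bits of $z$. Hence $N(q)$ is computable in time $t^{O(1)}$.

### 6.3 The referee

The referee $\mathcal A_x$ enforces the following order of moves, and rejects any letter that violates the format.

1. Adam writes a key, and Eve writes $\#_1$.
2. There are $k$ rounds. In round $i$, Adam writes $z_i\in\{0,1\}^t$, then Eve writes $u_i\in\{0,1\}^t$, and then Adam writes an index $j_i\in\{1,\dots,t\}$ using $\log t$ bits. Let $y$ be the string written in these rounds.
3. Eve writes a report for the function $f(y)=(\mathit{ok},\Lambda,d)$ defined below.
4. The referee rejects unless the report passes and claims $\mathit{ok}=1$.
5. Adam writes a bit. If it is 0, then $\mathit{End}_1$ holds. If it is 1, Adam writes $d$ more bits, for the value $d$ claimed in the report, and then $\mathit{End}_2$ holds.

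To define $f$, let $q_i=Q_{j_i}(z_i)$ and let $v_i$ be bit number $j_i$ of $u_i$. The bit $\mathit{ok}$ is 1 iff $D(u_i)=1$ for all $i$, and
$$\Lambda=(q_1,v_1,\dots,q_k,v_k),\qquad d=\Big\lceil\log\prod_{i=1}^kN(q_i)\Big\rceil .$$
The number $d$ is at most $h$ and is written with $\lceil\log(h+1)\rceil$ bits. The $d$ extra moves give each list of queries a weight roughly proportional to its probability.

One machine, depending only on $\mathcal L$, computes $f(y)$ from $(x,\lambda,y)$ in time $T=(\lambda t)^{O(1)}$. The referee itself does not compute $f$. It runs the automaton of Lemma 5, keeps some counters, and stores the claimed values of $\mathit{ok}$ and $d$. It has size $\lambda\nu^{O(1)}$ and a bound $L=2^{\nu^{O(1)}}$, with exponents independent of $\lambda$. It can be constructed in time polynomial in $\lambda$ and $\nu$.

We write $\rho=(z_1,j_1,\dots,z_k,j_k)$ for Adam's moves in Step 2. There are $2^h$ such sequences.

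## 7 Soundness

**Lemma 6.** *If $x\notin\mathcal L$, then every strategy $S$ for $\mathcal A_x$ has cost at least $2^{h+\lambda}/(4h)$.*

*Proof.* A key and a sequence $\rho$ determine a play of $S$ up to the end of the report. This report passes and claims $\mathit{ok}=1$. Choose the key and $\rho$ uniformly at random, and let $\beta$ be the probability that the report is false.

*Case 1: $\beta\ge1/(4h)$.* Fix $\rho$, and let $\beta_\rho$ be the fraction of keys that lead to a false report. By Lemma 5, each pair consisting of a string $y$ and a report false for $y$ occurs for at most a fraction $2^{-\lambda}$ of the keys. So at least $\beta_\rho2^\lambda$ such pairs occur with this $\rho$. A 1-tail contains $y$ and the report, and $y$ determines $\rho$. Summing over $\rho$ gives $|\mathrm{Tail}_1(S)|\ge\beta\,2^{h+\lambda}$, as required.

*Case 2: $\beta<1/(4h)$.* Fix a key for which the report is true with probability at least $1-1/(4h)$ over $\rho$. Call this event $\mathcal E$. Below, $\Lambda$ and $d$ are the true values computed from $y$, and $H$ denotes Shannon entropy. Let $\rho_{<i}$ be Adam's moves in the rounds before round $i$.

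We first show that
$$H(v_i\mid q_i,\rho_{<i})\ge\frac1{2t}.\tag{6}$$
For each value of $\rho_{<i}$, define $\pi(q)$ to be a most likely value of $v_i$ given $\rho_{<i}$ and $q_i=q$. If $N(q)=0$, choose $\pi(q)$ arbitrarily. Since $z_i$ is independent of $\rho_{<i}$ and $x\notin\mathcal L$, the map $\pi$ is accepted at $z_i$ with probability at most $1/2$. On the other hand, $D(u_i)=1$ on $\mathcal E$, and so with probability at least $3/4$. Hence, with probability at least $1/4$,
$$u_i\ne\big(\pi(Q_1(z_i)),\dots,\pi(Q_t(z_i))\big).$$
The index $j_i$ is independent of $(\rho_{<i},z_i,u_i)$. Thus $v_i\ne\pi(q_i)$ with probability at least $1/(4t)$. A bit whose less likely value has probability $\eta$ has entropy at least $2\eta$. Averaging over $(q_i,\rho_{<i})$ gives (6).

The pairs $(q_l,v_l)$ with $l<i$ are functions of $\rho_{<i}$. The query $q_i$ is independent of $\rho_{<i}$ and takes the value $q$ with probability $N(q)/(t2^t)$. The chain rule and (6) give
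$$H(\Lambda)\ge\sum_{i=1}^kH(q_i,v_i\mid\rho_{<i})\ge\sum_{i=1}^k\Big(\log(t2^t)-\mathbb E\log N(q_i)+\frac1{2t}\Big)\ge h-\mathbb E\,d+\lambda .$$
The number $d$ is a function of $\Lambda$. Let $\Theta$ consist of $\Lambda$ followed by $d$ fresh uniform bits. Then
$$H(\Theta)=H(\Lambda)+\mathbb E\,d\ge h+\lambda.$$

The number of possible values of $\Theta$ is at most
$$2^k\sum_{q_1,\dots,q_k}2\prod_iN(q_i)=2^{k+h+1}\le2^{2h+1}.$$
On $\mathcal E$, different values of $\Theta$ give different members of $\mathrm{Tail}_2(S)$. Conditioning on whether $\mathcal E$ occurs, we obtain
$$H(\Theta)\le1+\log|\mathrm{Tail}_2(S)|+\frac{2h+1}{4h}\le\log|\mathrm{Tail}_2(S)|+2 .$$
Therefore $|\mathrm{Tail}_2(S)|\ge2^{h+\lambda}/4$. ∎

## 8 Completeness

**Lemma 7.** *If $x\in\mathcal L$, then $\mathrm{cost}(\mathcal A_x)\le3\cdot2^h$.*

*Proof.* Let $\pi$ be accepted at every $z$. Eve writes $u_i=(\pi(Q_1(z_i)),\dots,\pi(Q_t(z_i)))$ in round $i$, and afterwards the true report. No play is rejected, and her moves do not depend on the key. A 1-tail is therefore determined by $\rho$, so there are $2^h$ of them.

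Since $v_i=\pi(q_i)$, a 2-tail is determined by $q_1,\dots,q_k$ and Adam's last $d$ bits. The number of 2-tails is thus at most $\sum_{q_1,\dots,q_k}2\prod_iN(q_i)=2^{h+1}$. ∎

*Proof of Theorem 1.* Apply Lemma 4 to $\mathcal A_x$, and then Lemma 2. This gives a pure problem $\Gamma$ with two roles. By Lemmas 6 and 7 and the bounds in Section 6.3, there is an integer $c_0$, independent of $\lambda$, such that for all large $\nu$ we have $n\le\lambda\nu^{c_0}$ and
$$\begin{aligned}
x\in\mathcal L&\ \Longrightarrow\ \log\mathrm{opt}(\Gamma)\le3L+h+\nu^{c_0},\\
x\notin\mathcal L&\ \Longrightarrow\ \log\mathrm{opt}(\Gamma)\ge3L+h+\lambda-\nu^{c_0}.
\end{aligned}$$
Choose an integer $c>c_0$ with $(c+c_0)(1-\epsilon)<c$. Put $\lambda=\nu^c$ and $\kappa=3L+h+\nu^{c_0}$. For large $\nu$ we have $\lambda\le2^\nu$ and $\lambda-2\nu^{c_0}>n^{1-\epsilon}$, which is the required gap. Both $\Gamma$ and $\kappa$ are computable in polynomial time. The finitely many short inputs are mapped to fixed instances.

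For membership in 2NExpTime, guess a substitution of size at most $2^\kappa$. By the characterization of subsumption, the goals can be checked in time polynomial in $n2^\kappa$. ∎

## 9 Small unifiers with long definitions

*Proof of Theorem 2.* Let $m=2^\nu$ and $\lambda=\nu^c$, for a constant $c$ chosen below. Consider the following referee. Adam writes a key, Eve writes $\#_1$, Adam writes $y\in\{0,1\}^m$, and Eve writes $y'\in\{0,1\}^m$. If $y$ and $y'$ have equal fingerprints, then $\mathit{End}_1$ holds. Otherwise the play is rejected.

Let $\Gamma$ be the problem given by Lemma 4. For large $\nu$ we can take $L=O(m)$, and $\lambda\le n\le\lambda\nu^{c_0}$ for a constant $c_0$ independent of $c$. Copying $y$ is a strategy of cost $2^m$, so $\mathrm{opt}(\Gamma)\le2^{3L+m+O(\nu)}$. Choose an integer $c>1$ with $(c+c_0)(1-\epsilon)<c$. For large $\nu$, every unifier $\gamma$ as in the theorem then satisfies
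$$\|\gamma\|\le2^{3L+m+\lambda-1}.\tag{7}$$

Let $S$ be the strategy that Lemma 4 gives for $\gamma$. By (7), it has at most $2^{m+\lambda-1}$ tails. Call $y$ *good* if $yy\in\mathrm{Tail}_1(S)$. If $y$ is not good, then by (F) at least $2^\lambda$ tails begin with $y$. Hence at least $2^{m-1}$ strings are good.

Suppose that $\gamma$ has acyclic definitions of length $\sigma$. We view them as a nondeterministic automaton whose states are the at most $\sigma$ occurrences of subconcepts. There are $\varepsilon$-moves from a conjunction to its conjuncts and from a defined name to its definition. There is an $a$-move from $\forall a.C$ to $C$, and the occurrences of $\bot$ are accepting. Started at the definition of $W_1$, the automaton accepts a set of words that generates $W_1$. In particular, every accepted word contains $\#_1$.

Fix $p\in\{0,1\}^{3L}$. By Lemma 4, for each good $y$ some accepted word begins with $p\,\mathsf e\,\tilde y\,\tilde y\,\#_1$. Choose an accepting run on it, and record a state reached after $p\,\mathsf e\,\tilde y$. If good strings $y_1,y_2$ record the same state, their runs combine into an accepting run on a word beginning with $p\,\mathsf e\,\tilde y_1\,\tilde y_2\,\#_1$. By the Cauchy–Schwarz inequality, there are at least $2^{2m-2}/\sigma$ such ordered pairs.

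Every generator of $W_1$ contains $\#_1$, so different triples $(p,y_1,y_2)$ give different generators. Thus $\|\gamma\|\ge2^{3L+2m-2}/\sigma$, and (7) yields
$$\sigma\ge2^{m-\lambda-1}=2^{2^\nu-\nu^c-1}.$$
Any $\delta$ with $0<\delta<1/(c+c_0)$ works for all large $\nu$. ∎

## 10 Computing small unifiers

By Lemma 1, it suffices to prove Theorem 3 for pure problems. A shortcut of Morawska and Marzec records which variables hold a particle and which hold a prefix of it. We refine this pair to a chain of sets, and attach to each set a budget for the particles that it may still produce. The proof does not rely on their algorithm.

### 10.1 Plans

A *type* is a set $p$ of subconcepts of $\Gamma$ such that:

- $\top\notin p$, and $\bot\in p$ if $\bot$ is a subconcept;
- a subconcept $C\sqcap D$ is in $p$ iff $C\in p$ or $D\in p$;
- for every goal $E\sqsubseteq^?F$, if $F\in p$ then $E\in p$.

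We write $p\to_ap'$ if the value restrictions in $p'$ are exactly the subconcepts $\forall a.C$ with $C\in p$. A type is *initial* if it contains no value restriction.

Fix an initial type $\iota$. A *chain* is a sequence of types $p_1\supsetneq\dots\supsetneq p_k=\iota$, called its *entries*. We have $k\le n$, and the number of chains is exponential. A *move* for this chain gives, for every role $a$, types
$$p_1^a\supseteq\dots\supseteq p_k^a\supseteq p^a_{k+1}=\iota\qquad\text{with }p_i\to_ap_i^a\text{ for }i\le k .$$
Entry $i$ *survives* $a$ if $p_i^a\ne p_{i+1}^a$. The *$a$-successor* is the chain that lists the types $p_i^a$ of the survivors, in order, followed by a new last entry $\iota$. We write $i_a$ for the index of survivor $i$ in this chain.

**Definition 4** (plan). A *plan* is a non-empty, possibly infinite graph. Each node $x$ carries a chain and a move for it. For every role $a$, it has one $a$-edge, leading to a node $x_a$ that carries the $a$-successor.

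The *life* of entry $i$ of $x$ is the set of words $v$ such that this entry survives every edge of the path from $x$ labelled by $\tilde v$. Its cardinality satisfies
$$s(x,i)=1+\sum_{a:\ i\text{ survives }a}s(x_a,i_a).\tag{8}$$
The *weight* of a plan is the supremum of the numbers $s(x,i)$. Its *height* is the supremum of the lengths of words in lives.

Any non-negative function that satisfies (8) with $\ge$ in place of $=$ bounds $s$ from above. This follows by induction on $l$, counting only the words of length at most $l$.

**Lemma 8.** *If $\Gamma$ is unifiable, then for some initial type there is a plan of weight at most $n^{O(1)}\mathrm{opt}(\Gamma)$.*

*Proof.* Let $\gamma$ be a smallest unifier, and let $\tau(w)$ be the set of subconcepts $C$ with $w\in I(\gamma(C))$. Each $\tau(w)$ is a type, and $\iota=\tau(\varepsilon)$ is initial. Moreover, $\tau(w)\to_a\tau(aw)$ and $\tau(w)\subseteq\tau(wu)$.

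Let $V$ be the set of words $w$ with $\tau(w)\ne\tau(wu)$ for some $u$. Each such $w$ is a proper prefix of a generator of some $I(\gamma(C))$. Such a generator consists of the role string leading to a leaf of $C$, followed by $\varepsilon$ or by a generator of a variable. Hence $|V|\le n^{O(1)}\|\gamma\|$.

As nodes, take all sequences $(w_1,\dots,w_k)$ in which $w_{i+1}$ is a prefix of $w_i$ and $\tau(w_1),\dots,\tau(w_k)$ is a chain. The sequence $(\varepsilon)$ is one of them. The move is $p_i^a=\tau(aw_i)$. To obtain the target of the $a$-edge, split $aw_1,\dots,aw_k,\varepsilon$ into maximal blocks of equal type, and keep the first word of each block.

If entry $i<k$ survives $a$, then $aw_{i+1}$ begins a block. It is therefore the word that follows this entry in the target node. By induction, for every $v$ in the life of the entry, the word following it is $vw_{i+1}$. This word is a prefix of a word with a strictly larger type, so it lies in $V$. Thus $s(x,i)\le|V|$ for $i<k$. A survivor is never a last entry, so (8) gives $s(x,k)\le1+n|V|$. ∎

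**Lemma 9.** *From a plan with $N$ nodes and weight at most $B<\infty$, one can compute in time polynomial in $nN$ acyclic definitions of a unifier of size at most $1+n^2N^2B$.*

*Proof.* Take a name $Y_{y,j}$ for each entry $j$ of each node $y$. If $j$ is the last entry, put $Y_{y,j}:=\bot$. Otherwise, let $Y_{y,j}$ be the conjunction of all $\forall a.Y_{x,i}$ such that entry $i$ of $x$ survives $a$ and $(x_a,i_a)=(y,j)$. An empty conjunction is $\top$. The definitions are acyclic, since a cycle would give an infinite life.

The language $I(Y_{y,j})$ is generated by the words $v$ such that a path labelled $\tilde v$ takes the last entry of some node to $(y,j)$. Over all $(y,j)$ there are at most $NB$ such words, and each is shorter than $nN$.

We claim that
$$I(Y_{x,i})\subseteq I(Y_{x,i'})\qquad\text{for }i\le i'.\tag{9}$$
Suppose that a path labelled $\tilde v$ takes a last entry to $(x,i)$. Entries keep their order, so every later entry of $x$ was created, as a last entry, somewhere along this path. The remainder of the path corresponds to a prefix of $v$. This proves (9).

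For a subconcept $C$, let $J(C)$ be the union of the languages $I(Y_{y,j})$ over all entries that contain $C$. By the definition of a type, $J$ treats $\top$, $\bot$ and $\sqcap$ as $I$ does, and $J(F)\subseteq J(E)$ for every goal $E\sqsubseteq^?F$. We show that also $J(\forall a.C)=aJ(C)$.

An entry containing $\forall a.C$ is not last. It is reached only along $a$-edges, from entries that contain $C$. This gives $J(\forall a.C)\subseteq aJ(C)$. Conversely, let entry $i$ of $x$ contain $C$. Then $\forall a.C\in p_i^a$, so $p_i^a\ne\iota$. The largest $i'$ with $p_{i'}^a=p_i^a$ therefore survives $a$, and it is taken to an entry $(y,j)$ containing $\forall a.C$. By (9),
$$aI(Y_{x,i})\subseteq aI(Y_{x,i'})\subseteq I(Y_{y,j})\subseteq J(\forall a.C).$$

Define each variable $X$ as the conjunction of the names $Y_{y,j}$ whose entries contain $X$. By induction, $I(\gamma(C))=J(C)$ for all subconcepts $C$. Hence $\gamma$ is a unifier. Each of the at most $n$ variables contributes at most $NB\cdot nN$ to its size. ∎

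### 10.2 Termination and complexity

Exact budgets would take doubly exponentially many values, so we round them. To keep the accumulated rounding error small, we first bound the height.

**Lemma 10.** *Suppose that there is a plan of finite weight, and let $B$ be the least weight of a plan. Then $\log B$ is at most exponential, and there is a plan of weight at most $2^nB$ and exponential height.*

*Proof.* Start with a plan of weight $B$. Throughout the proof, $s$ refers to this plan.

The *level* of an edge is the largest $i\ge0$ such that entries $1,\dots,i$ all survive it. It is less than $n$. These $i$ entries keep their indices, and every other survivor receives a smaller index than before.

For $i\ge1$, say that a node $y$ *$i$-improves* a node $x$ if both carry the same chain and

- (a) $s(y,j)<s(x,j)$ for all $j\le i$;
- (b) $\lceil\log s(y,j)\rceil=\lceil\log s(x,j)\rceil$ for all $j>i$.

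This relation is transitive and well-founded. For each edge of level $i\ge1$, replace its target by an $i$-improvement as long as there is one. The result is again a plan.

*Weight.* Redirecting an edge does not increase $s$ for a survivor that keeps its index. For any other survivor it at most doubles $s$, and the index of that survivor drops. Hence $2^js(x,j)$ satisfies (8) with $\ge$ in the new plan. The new weight is at most $2^nB$.

*Height.* Let $K$ be the number of chains multiplied by $(2+\lfloor\log B\rfloor)^n$. Consider a path in the new plan whose edges all have level at least $i\ge1$. Along it, $s(\cdot,j)$ strictly decreases for each $j\le i$. Suppose that two of its edges of level exactly $i$ had targets with the same chain and the same rounded logarithms. Then the later target would $i$-improve the earlier one, which is impossible. So the path has at most $K$ edges of level exactly $i$.

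Let $d_i$ be the greatest length of such a path. Then $d_n=0$ and $d_i+1\le(K+1)(d_{i+1}+1)$. Thus among any $(K+1)^n$ consecutive edges one has level 0. Such an edge lowers the index of every entry that survives it. The height is therefore at most $n(K+1)^n$.

*The bound on $B$.* Repeat the construction without condition (b). The argument for the height remains valid, with $K$ equal to the number of chains. It yields a plan of exponential height, and so of at most doubly exponential weight. Since $B$ is least, $\log B$ is at most exponential. It follows that the first construction also gives exponential height. ∎

*Proof of Theorem 3.* Let $D$ be an exponential bound, depending only on $n$, on both $\log B$ and the height in Lemma 10. Call a positive integer *round* if all its binary digits after the first $\lceil\log(D+1)\rceil+2$ are zero. Rounding up to a round number multiplies a positive integer by at most $1+1/(2D+2)$.

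A *budgeted chain* is a chain with a round number, its budget, attached to each entry. A set of budgeted chains is *closed* if each member has a move, and for every role a member carrying the corresponding successor, such that the budgets satisfy (8) with $\ge$. A non-empty closed set with budgets at most $2^b$ is a plan of weight at most $2^b$.

The algorithm tries $b=0,1,\dots,D+n+1$ in this order, and for each $b$ all initial types. It starts from all budgeted chains with budgets at most $2^b$, and repeatedly deletes members that violate closure. What remains is the greatest closed set. There are exponentially many budgeted chains. Testing one of them means enumerating the moves and the tuples of at most $n$ successors. So the whole computation takes exponential time.

At the first non-empty closed set, say with $N$ members, the algorithm returns the unifier of Lemma 9 and the number $1+n^2N^22^b$. If it finds no such set, it reports that there is no unifier.

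It remains to show that, for unifiable $\Gamma$, the algorithm succeeds with a small $b$. By Lemmas 8 and 10, there is a plan of height at most $D$ and weight at most $2^nB$, where $B\le n^{O(1)}\mathrm{opt}(\Gamma)$ and $B\le2^D$. Compute budgets in this plan by recursion (8), rounding up at every step. The accumulated factor is at most
$$\Big(1+\frac1{2D+2}\Big)^{D+1}<2.$$
The budgeted chains that occur form a non-empty closed set with budgets at most $2^{n+1}B$. Hence the algorithm stops with $2^b\le2^{n+2}B$. Since $N$ is exponential, the returned number is at most $2^{n^{O(1)}}\mathrm{opt}(\Gamma)$. ∎

### 10.3 The case of $\mathcal{FL}_0$

*Proof of Proposition 1.* Without $\bot$, subsumption is reverse inclusion of sets of particles. So each constant $A$ can be treated separately. Put $\tau(w)=\{C\mid\forall w.A\in\gamma(C)\}$. The $A$-parts of unifiers correspond exactly to the maps $\tau$ from words to types such that:

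- $\tau(\varepsilon)$ is initial, and $\tau(w)\to_a\tau(aw)$ for all $w$ and $a$;
- $A\in\tau(w)$ iff $w=\varepsilon$, and no other constant belongs to any $\tau(w)$;
- $\tau(w)=\emptyset$ for all but finitely many $w$.

A word $w$ contributes $1+|w|$ to the size for each variable in $\tau(w)$.

View $aw$ as a child of $w$. We may assume that all descendants of a node of empty type have empty type. If a non-empty type repeats on a branch, moving the lower subtree up does not increase the size, and it removes a node of non-empty type. So some optimal map is empty from depth $2^n$ on.

Dynamic programming over pairs of a type and a depth now finds the optimum, using numbers with exponentially many bits. It also finds an optimal map in which the types of the children of $w$ depend only on $(\tau(w),|w|)$. Introduce a name for each pair that occurs. Define the name of the root as $A$. Define every other name as the conjunction of all $\forall a.Y$ such that it is the $a$-child of the pair named $Y$. Finally, define each variable as the conjunction of the names whose types contain it. ∎

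## 11 Conclusions

Unifiability is ExpTime-complete in both $\mathcal{FL}_0$ and $\mathcal{FL}_\bot$, but the two logics differ sharply once the size of the answer counts. In $\mathcal{FL}_0$, a smallest unifier can be computed in exponential time. In $\mathcal{FL}_\bot$, exponential time suffices for a factor $2^{n^{O(1)}}$ and does not suffice for a factor $2^{n^{1-\epsilon}}$.

Morawska and Marzec observe that unification in $\mathcal{FL}_\bot$ seems to resist reduction to $\mathcal{FL}_0$. Theorem 2 and Proposition 1 prove a version of this observation. No polynomial-time translation into $\mathcal{FL}_0$ allows acyclic definitions of a smallest $\mathcal{FL}_\bot$-unifier to be recovered from those of a smallest $\mathcal{FL}_0$-unifier in time exponential in $n$.

We have not tried to optimize the polynomial in Theorem 3. It remains open whether a factor $2^{O(n)}$ can be achieved in exponential time.
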